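# Hierarchical matrix recovery without the transpose

Claude

*Autonomous unpublished manuscript*

**Abstract.** Does one need the transpose to recover a hierarchical matrix from matrix-vector products? It is needed for a single low-rank block, and existing algorithms for nonsymmetric hierarchical matrices rely on it. We show that nested bases almost always make it unnecessary. A generic $N\times N$ hierarchical semiseparable (HSS) matrix of rank $k$ can be recovered from $9k$ products $x\mapsto Ax$ in $\mathcal O(Nk^2)$ operations. For large $N$, no adaptive method can use $9k-1$. Generic $\mathcal H^2$ matrices in any fixed dimension also need only $\mathcal O(k)$ products. For every matrix with nested bases, generic or not, we give an explicit quantity that determines the number of products needed up to a factor $\mathcal O(k)$, and a polynomial-time algorithm that attains the upper bound. Finally, we give a stable variant for matrices that are only close to hierarchical.

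## 1. Introduction

Let $A\in\mathbb R^{N\times N}$ be an unknown matrix with a known structure. Halikias and Townsend [7] studied how many products with $A$ and $A^\top$ are needed to recover it. They observed that the transpose is essential for low-rank matrices but saves nothing for tridiagonal or Toeplitz matrices, and they closed by asking which recovery problems need it. The question matters because an experiment or a legacy solver often supplies only the *forward* product $x\mapsto Ax$ [3, 6].

**Definition 1.1.** Let $A$ belong to a family $\mathcal A$. Its forward query complexity $\mathrm{QC}_\to(A;\mathcal A)$ is the least $m$ for which there is an $X\in\mathbb R^{N\times m}$ such that no $B\in\mathcal A\setminus\{A\}$ satisfies $BX=AX$.

The inputs may depend on $A$, so lower bounds on $\mathrm{QC}_\to$ also apply to adaptively chosen queries.

One expects hierarchical matrices to need the transpose, since they are assembled from low-rank blocks. If $z^\top X=0$, the forward products of $uv^\top$ and $u(v+z)^\top$ agree. Accordingly, products with $A^\top$ are used to find row spaces in peeling algorithms [10, 11], in HSS recovery from $\mathcal O(k)$ products [7, 9], and in recent algorithms for HSS and $\mathcal H^2$ approximation [1, 13, 14].

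This expectation is correct for hierarchical off-diagonal low-rank (HODLR) matrices. We show that it is wrong for almost every matrix with nested bases, and we characterize the exceptions. Table 1 summarizes the results.

| Structure | Products with $A$ alone | Result |
|---|---|---|
| any HODLR matrix | at least $N/2$ | Lemma 2.1 |
| any HSS or $\mathcal H^2$ matrix with known ranks | $\Omega(\beta/k)$ and $\mathcal O(\beta+k)$ | Theorem 3.2 |
| generic HSS | $9k$, optimal for large $N$ | Theorems 4.3, 4.5 |
| generic $\mathcal H^2$ in dimension $d$ | at most $(24^d+1)k$ | Theorem 4.3 |
| close to a generic HSS or $\mathcal H^2$ matrix | $\mathcal O(k\log N)$, stably | Theorem 5.1 |

*Table 1. Here $k$ bounds the ranks and $\beta$ is the hidden width of Definition 3.1. For comparison, the HSS algorithm of Levitt and Martinsson [9] uses about $3k$ products with each of $A$ and $A^\top$.*

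We know of two close precedents for recovery from forward products. Gallmeier and Otto [4] treat matrices whose rows lie in subspaces given in advance, whereas our row spaces are unknown. Subspace identification of time-varying systems [12] recovers certain triangular quasiseparable matrices from input-output data, by reading a hidden state from nearby outputs. Our exposure condition plays the role that observability plays there. The techniques that we borrow from [1, 9] are identified where they are used.

Section 2 fixes notation and illustrates the main idea. Section 3 treats arbitrary matrices with nested bases, and Section 4 treats generic ones. Section 5 concerns matrices whose blocks are only numerically of rank $k$. All algorithms are analyzed in exact arithmetic.

## 2. Hierarchical matrices and forward products

We write $A[I,J]$ for a submatrix and $\mathbb R^I$ for the vectors supported on $I$. Vectors and submatrices are padded with zeros when convenient. A Gaussian matrix has independent standard normal entries.

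### 2.1. Cluster trees and nested bases

A *cluster tree* is a sequence $\mathcal T_0,\dots,\mathcal T_L$ of partitions of $\{1,\dots,N\}$, where $\mathcal T_0$ is trivial. Each cluster on level $\ell<L$ is the union of at most $b$ children on level $\ell+1$. The leaves, which form $\mathcal T_L$, have at most $bk$ indices.

Each level carries a symmetric and reflexive *neighbor* relation. Parents of neighbors are neighbors, and each cluster has at most $s$ neighbors. The *near field* $\bar\tau$ of a cluster $\tau$ is the union of its neighbors. Its *far field* $\tau^f$ is the complement of $\bar\tau$. A pair of clusters on the same level is *admissible* if they are not neighbors but their parents are. Thus $\tau^f$ is the disjoint union of the admissible partners of $\tau$ and of its ancestors.

We call the following two trees *standard*, and assume that their leaves have at least $k$ indices.

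- The **HSS tree** is binary, and each cluster is its own only neighbor. Here $b=2$ and $s=1$.
- The **grid tree** has one cluster for each dyadic box of a $d$-dimensional cube, and boxes that touch are neighbors. Here $b=2^d$ and $s=3^d$. This is the structure of the fast multipole method.

For a matrix $A$ and a cluster $\tau$, define two subspaces of $\mathbb R^\tau$ and their dimensions:
$$
\mathcal U_\tau=\operatorname{col}A[\tau,\tau^f],\qquad \mathcal V_\tau=\operatorname{row}A[\tau^f,\tau],\qquad r_\tau=\dim\mathcal U_\tau,\qquad c_\tau=\dim\mathcal V_\tau .
$$
We say that $A$ is a *rank-$k$ $\mathcal H^2$ matrix* [5] if all these dimensions are at most $k$. On the HSS tree, this is the definition of a rank-$k$ HSS matrix. The spaces are *nested*: if $\sigma$ descends from $\tau$, then $\sigma^f\supseteq\tau^f$, so restriction to $\sigma$ maps $\mathcal U_\tau$ into $\mathcal U_\sigma$ and $\mathcal V_\tau$ into $\mathcal V_\sigma$.

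Let $\mathcal H(A)$ be the family of matrices $B$ with $r_\tau(B)\le r_\tau(A)$ and $c_\tau(B)\le c_\tau(A)$ for all $\tau$. Let $\Pi_\tau$ be the orthogonal projector onto $\mathcal U_\tau$, and put
$$
\Pi_\ell=\sum_{\tau\in\mathcal T_\ell}\Pi_\tau,\qquad S_\ell=(I-\Pi_\ell)A .
$$
The matrix $S_\ell$ is supported on pairs of neighbors on level $\ell$, and $S_0=A$.

### 2.2. HODLR matrices

A HODLR matrix has off-diagonal blocks of rank at most $k$, with no relation between their bases. Without nesting, the low-rank obstruction survives.

**Lemma 2.1.** *A rank-$k$ HODLR matrix with $k\geq1$ is never uniquely determined by fewer than $N/2$ forward products.*

*Proof.* Choose $z\ne0$ supported on the second half of the indices with $z^\top X=0$. Choose $u\neq0$ in the column space of the top right block, or any nonzero $u$ supported on the first half if that block is zero. Then $A+uz^\top$ is a rank-$k$ HODLR matrix with the same products. ∎

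### 2.3. Existing approaches

The *block nullification* of Levitt and Martinsson [9] finds column spaces from forward products. We need it in the following form.

**Lemma 2.2.** *Let $W$ have $n$ orthonormal columns supported on $\bar\tau$. Put $X_0=W^\top X$ and $X_f=X[\tau^f,:]$, and let $K$ be an orthonormal basis for the null space of $X_0$. Suppose that*
$$
Z=MX_0+A[\tau,\tau^f]X_f .
$$
*If $X_0$ has full row rank and $\operatorname{rank}(ZK)\ge r_\tau$, then*
$$
\operatorname{col}(ZK)=\mathcal U_\tau,\qquad (I-\Pi_\tau)M=(I-\Pi_\tau)ZX_0^\dagger .
$$
*For fixed $W$, both hypotheses hold almost surely if $X$ is Gaussian with $m\ge n+r_\tau$ columns.*

*Proof.* The columns of $ZK=A[\tau,\tau^f]X_fK$ lie in $\mathcal U_\tau$, which gives the first identity. The second follows from $(I-\Pi_\tau)A[\tau,\tau^f]=0$ and $X_0X_0^\dagger=I$. If $X$ is Gaussian, then so is $X_0$. Conditionally on $X_0$, the matrix $X_fK$ is Gaussian with $m-n\ge r_\tau$ columns. ∎

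The near field grows as one climbs the tree. To keep $n$ small, one must compress it using the row spaces $\mathcal V_\mu$ of lower clusters. This is where the algorithm of [9] uses the transpose.

### 2.4. A small example

Consider a cluster $\tau=\mu\cup\sigma\cup\sigma'$ of the HSS tree, where $\mu$ and $\sigma$ are sibling leaves and $\sigma'$ is the sibling of their parent. In the parametrization of [7], every off-diagonal block is built from restrictions of two fixed matrices $U,V\in\mathbb R^{N\times k}$ and a $k\times k$ coupling matrix. For $\xi\in\mathbb R^\mu$, this gives
$$
(A\xi)|_\tau=\begin{bmatrix}A[\mu,\mu]\xi\\ U_\sigma Hz\\ U_{\sigma'}H'z\end{bmatrix},\qquad z=V^\top\xi .
$$
Lemma 2.2 determines this vector up to an additive term $U_\tau w$.

If $H=H'$, the choice $w=-Hz$ erases every trace of $z$ outside $\mu$. This is what happens for a low-rank matrix. If $H-H'$ is invertible, no $w$ can erase both traces unless $z=0$. We can then tell which $\xi$ satisfy $V^\top\xi=0$, and this determines $\mathcal V_\mu$. Thus forward products reveal the row spaces, two levels later than they reveal the column spaces.

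## 3. Recovery of any matrix with nested bases

In this section the cluster tree is arbitrary, and $A$ is any rank-$k$ $\mathcal H^2$ matrix.

### 3.1. Exposed and hidden clusters

For a cluster $\mu$, put
$$
\mathcal C_\mu=\mathbb R^{\bar\mu}+A\,\mathbb R^\mu=\mathbb R^{\bar\mu}\oplus\operatorname{col}A[\mu^f,\mu].
$$
This space has dimension $|\bar\mu|+c_\mu$, and it grows when $\mu$ is replaced by its parent.

**Definition 3.1.** A cluster $\mu$ on level $\ell$ or deeper is *exposed at level $\ell$* if $\mathcal C_\mu\cap\operatorname{range}\Pi_\ell=\{0\}$. Otherwise it is *hidden* at level $\ell$.

Descendants of exposed clusters are exposed. Hence each $\tau\in\mathcal T_\ell$ is partitioned into its maximal exposed descendants (possibly $\tau$ itself) and its hidden leaves. We call these the *pieces* of $\tau$. Put $\mathcal W_\mu=\mathcal V_\mu$ for an exposed piece and $\mathcal W_\mu=\mathbb R^\mu$ for a hidden leaf. The *hidden width* of $A$ is
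$$
\beta=\max_\tau\beta_\tau,\qquad \beta_\tau=\sum_{\mu\text{ a piece of }\tau}\dim\mathcal W_\mu .
$$

**Theorem 3.2.** *Every rank-$k$ $\mathcal H^2$ matrix satisfies*
$$
\frac{\beta}{(s+1)k}\;\le\;\mathrm{QC}_\to(A;\mathcal H(A))\;\le\;sb\max(\beta,k)+k .
$$
*A Gaussian $X$ with $sb\max(\beta,k)+k$ columns almost surely determines $A$ within $\mathcal H(A)$. Given the ranks $c_\mu$, Algorithm 1 below computes $A$ from $X$ and $AX$ in time polynomial in $N$ and $L$.*

For fixed $k$, $s$, and $b$, nonadaptive Gaussian inputs are therefore within a constant factor of the best inputs for each individual matrix. In particular, a sequence of such matrices can be recovered from boundedly many forward products exactly when its hidden widths are bounded.

The following lemma takes the place of the transpose.

**Lemma 3.3.** *Suppose that $\Pi_\ell$, $S_\ell$, and a number $c\ge c_\mu$ are known. Then one can test whether*
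$$
\dim\,(I-\Pi_\ell)\mathcal C_\mu=|\bar\mu|+c. \tag{3.1}
$$
*This holds if and only if $c=c_\mu$ and $\mu$ is exposed at level $\ell$. In that case, the solutions $(\xi,\eta)\in\mathbb R^\mu\times\mathbb R^{\bar\mu}$ of*
$$
S_\ell\,\xi=(I-\Pi_\ell)\eta \tag{3.2}
$$
*are exactly the pairs $(\xi,A\xi)$ with $\xi\perp\mathcal V_\mu$.*

*Proof.* The space in (3.1) equals $(I-\Pi_\ell)\mathbb R^{\bar\mu}+S_\ell\mathbb R^\mu$, so it is known. Its dimension is at most $|\bar\mu|+c_\mu$. Equality holds exactly when $I-\Pi_\ell$ is injective on $\mathcal C_\mu$, that is, when $\mu$ is exposed.

Equation (3.2) says that $I-\Pi_\ell$ annihilates the vector $A\xi-\eta\in\mathcal C_\mu$. For exposed $\mu$, this means $A\xi=\eta$. Finally, $A\xi$ is supported on $\bar\mu$ exactly when $\xi\perp\mathcal V_\mu$. ∎

### 3.2. The recovery algorithm

The algorithm maintains an orthogonal projector $Q$ and the part $T=A(I-Q)$ of the matrix that is already known.

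> **Algorithm 1.** *Input:* $X$, $Y=AX$, and the ranks $c_\mu$.
>
> Set $Q=I$ and $T=0$. For $\ell=L,L-1,\dots,0$:
>
> 1. For each $\tau\in\mathcal T_\ell$, let $W$ be an orthonormal basis for $\operatorname{range}Q\cap\mathbb R^{\bar\tau}$, and let $Z=(Y-TX)[\tau,:]$. Compute $\Pi_\tau$ by Lemma 2.2, and set
> $$S_\ell[\tau,:]=(I-\Pi_\tau)\big(ZX_0^\dagger W^\top+T[\tau,:]\big).$$
> 2. Use (3.1) to find the pieces of all clusters in $\mathcal T_\ell$. Solve (3.2) for each exposed piece. Replace $Q$ by the projector onto $\bigoplus_\mu\mathcal W_\mu$, and replace $T$ by $A(I-Q)$, which these solutions provide.
>
> Return $S_0$.

*Proof of the upper bound in Theorem 3.2.* Consider the pass on level $\ell$, and assume that the earlier passes were correct. The projector $Q$ is block diagonal with respect to $\mathcal T_\ell$, and it depends only on $A$. The columns of $T$ indexed by a piece $\mu$ are supported on $\bar\mu$, so $T[\tau,\tau^f]=0$ for $\tau\in\mathcal T_\ell$. Since $Y-TX=AQX$, we have
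$$
Z=MX_0+A[\tau,\tau^f]X_f,\qquad M=A[\tau,\bar\tau]W .
$$

On the first pass, $W$ has at most $sbk$ columns. On later passes, its number of columns is the sum of $\beta_{\tau'}$ over the children $\tau'$ of the neighbors of $\tau$, which is at most $sb\beta$. Hence Lemma 2.2 applies almost surely. Because
$$
A[\tau,:]=MW^\top+A[\tau,\tau^f]+T[\tau,:],
$$
step 1 computes $\Pi_\ell$ and $S_\ell$ correctly. Step 2 is correct by Lemma 3.3. The output is $S_0=A$, and the work consists of polynomially many dense matrix factorizations.

For uniqueness, let $B\in\mathcal H(A)$ satisfy $BX=Y$. We show by induction that every quantity computed in this run is also correct for $B$. In step 1, $X_0$ has full row rank and $\operatorname{rank}(ZK)=r_\tau(A)\ge r_\tau(B)$, so Lemma 2.2 applies to $B$. In step 2, each exposed piece passes the test (3.1) with $c=c_\mu(A)\ge c_\mu(B)$. Lemma 3.3 then applies to $B$ and gives $T=B(I-Q)$. Thus the output also equals $B$, so $B=A$. ∎

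### 3.3. Hidden clusters force more products

*Proof of the lower bound in Theorem 3.2.* Assume $\beta>0$, and fix $\tau\in\mathcal T_\ell$ with $\beta_\tau=\beta$. The cluster $\tau$ is hidden at level $\ell$. Indeed, $\operatorname{col}A[\tau^f,\tau]$ lies in $\mathcal C_\tau\cap\operatorname{range}\Pi_\ell$, so an exposed $\tau$ would have $\beta_\tau=c_\tau=0$.

For each piece $\mu$ of $\tau$, let $\mu^*$ be its parent if $\mu$ is exposed, and let $\mu^*=\mu$ otherwise. Then $\mu^*\subseteq\tau$ is hidden, so we can choose a nonzero $u_\mu\in\mathcal C_{\mu^*}\cap\operatorname{range}\Pi_\ell$. The pieces are disjoint, so the space
$$
\mathcal L=\Big\{\sum_\mu u_\mu z_\mu^\top:\ z_\mu\in\mathcal W_\mu\Big\}
$$
has dimension $\beta$. We claim that $A+\mathcal L\subseteq\mathcal H(A)$. Let $E\in\mathcal L$, and let $\sigma$ be any cluster.

*The block $[\sigma^f,\sigma]$.* If $\sigma$ is an exposed piece or descends from one, then the rows of $E[\sigma^f,\sigma]$ lie in $\mathcal V_\sigma$ by nesting. Otherwise, for every piece $\mu$ that meets $\sigma$, the cluster $\mu^*$ is $\sigma$ or descends from it. Then $u_\mu\in\mathcal C_\sigma$, so the columns of $E[\sigma^f,\sigma]$ lie in $\operatorname{col}A[\sigma^f,\sigma]$. In both cases, adding $E$ does not increase $c_\sigma$.

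*The block $[\sigma,\sigma^f]$.* If $\sigma$ is on level $\ell$ or deeper, then $u_\mu|_\sigma\in\mathcal U_\sigma$ by nesting. Otherwise, consider the ancestor of $\tau$ on the level of $\sigma$. If it is a neighbor of $\sigma$, then $E[\sigma,\sigma^f]=0$. If it is not, then $\sigma\subseteq\tau^f$ and $\tau\subseteq\sigma^f$, and $u_\mu\in\mathcal C_\tau$ gives $u_\mu|_\sigma\in\operatorname{col}A[\sigma,\tau]\subseteq\mathcal U_\sigma$. Thus adding $E$ does not increase $r_\sigma$. This proves the claim.

All the vectors $u_\mu$ lie in $\mathcal C_\tau\cap\operatorname{range}\Pi_\ell$. This space has dimension at most $(s+1)k$, with $k$ dimensions from each neighbor of $\tau$ and $k$ from its far field. For any $X$ with $m$ columns, the map $E\mapsto EX$ on $\mathcal L$ therefore has rank at most $(s+1)km$. If $(s+1)km<\beta$, its kernel contains some $E\neq0$, and $A+E$ has the same products as $A$. ∎

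**Example 3.4.** Let $A$ be a diagonal matrix plus $uv^\top$, where $u$ and $v$ have no zero entries. On the HSS tree, $u\in\mathcal C_\mu\cap\operatorname{range}\Pi_1$ for every $\mu$. Hence $\beta\geq N/2$, and $\Omega(N)$ forward products are needed.

**Example 3.5.** A discrete Green's function in one dimension has the form $A_{ij}=u_iv_j$ for $i<j$ and $A_{ij}=u_i'v_j'$ for $i>j$. Assume that these vectors have no zero entries, and that each of the pairs $u,u'$ and $v,v'$ is linearly independent on any two consecutive indices. Use the HSS tree of intervals with $k=2$.

A vector in $\mathcal C_\mu$ is a multiple of $u$ to the left of $\mu$ and a multiple of $u'$ to its right. A vector in $\mathcal U_\tau$ is a single combination of $u$ and $u'$ on all of $\tau$. Hence $\mu\subset\tau$ is exposed unless it shares an endpoint with $\tau$. Conversely, every cluster that begins at the first index of the second half is hidden at level $1$, as witnessed by the restriction of $u$ to the first half. Thus $\beta=\Theta(\log N)$, and so $\mathrm{QC}_\to(A;\mathcal H(A))=\Theta(\log N)$.

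## 4. Generic HSS and $\mathcal H^2$ recovery

From now on the tree is standard. We write $U_\sigma=U[\sigma,:]$.

### 4.1. Recovery from $\mathcal O(k)$ products

**Definition 4.1.** A matrix $A$ is *nondegenerate* if
$$
A[\sigma,\mu]=U_\sigma H_{\sigma\mu}V_\mu^\top\qquad\text{for every admissible pair }(\sigma,\mu), \tag{4.1}
$$
where:

1. $U,V\in\mathbb R^{N\times k}$ have rank $k$ on every leaf;
2. each $H_{\sigma\mu}\in\mathbb R^{k\times k}$ is invertible;
3. $H_{\sigma\mu}-H_{\sigma'\mu'}$ is invertible for any two distinct admissible pairs in which $\mu'$ is $\mu$ or its parent.

The blocks between neighboring leaves are arbitrary.

On the HSS tree, (4.1) is the format used in [7]. The usual parametrization of $\mathcal H^2$ matrices has leaf bases, $k\times k$ transfer matrices, and coupling matrices. Invertible transfer matrices can be absorbed into the other factors, which gives (4.1). Each remaining condition excludes a null set of parameters. Thus almost every choice of parameters gives a nondegenerate matrix, and this is what we mean by generic.

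For a nondegenerate $A$, we have $\mathcal U_\tau=\operatorname{col}U_\tau$ and $\mathcal V_\tau=\operatorname{col}V_\tau$ whenever $\tau^f\ne\emptyset$. Hence $\mathcal H(A)$ is the whole family of rank-$k$ $\mathcal H^2$ matrices on the tree.

**Lemma 4.2.** *If $A$ is nondegenerate, then every $\mu\in\mathcal T_{\ell+2}$ is exposed at level $\ell$.*

*Proof.* Since $\Pi_0=0$, assume $\ell\ge1$. We first find two distinct clusters $\sigma,\sigma'$ inside a single $\tau_0\in\mathcal T_\ell$, each admissible with $\mu$ or with the parent of $\mu$.

On the HSS tree, take the siblings of $\mu$ and of its parent. On the grid tree, number the boxes of each level from $0$ along the first axis, keeping the other coordinates fixed. By reflection, assume that $\mu$ has an even index $i$. If the boxes $i+2$ and $i+3$ exist, take them. Otherwise, the parent of $\mu$ has the last index $j=2^{\ell+1}-1$ on its level, and we take the boxes $j-3$ and $j-2$ on that level.

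Now let $u\in\mathcal C_\mu\cap\operatorname{range}\Pi_\ell$. Then $u|_\tau=U_\tau w_\tau$ for each $\tau\in\mathcal T_\ell$, and $u=A\xi$ on $\mu^f$ for some $\xi\in\mathbb R^\mu$. Put $z=V^\top\xi$. Comparing the two expressions for $u$ on $\sigma$ and on $\sigma'$ gives
$$
Hz=w_{\tau_0}=H'z,
$$
where $H$ and $H'$ are the two coupling matrices. Their difference is invertible, so $z=0$. By (4.1), $u$ vanishes on $\mu^f$.

Every $\tau\in\mathcal T_\ell$ has $b^2>s$ grandchildren, so it contains a leaf in $\mu^f$. Since $U$ has rank $k$ on that leaf, $w_\tau=0$. Hence $u=0$. ∎

**Theorem 4.3.** *Let $A$ be nondegenerate, and let $X$ be Gaussian with $m=(sb^3+1)k$ columns. Almost surely, $AX$ determines $A$ among all rank-$k$ $\mathcal H^2$ matrices on the tree. Moreover, $A$ can be computed in factored form in $\mathcal O(Nk^2)$ operations, with a constant depending only on $s$ and $b$.*

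*In particular, $m=9k$ for HSS matrices and $m=(24^d+1)k$ on the grid tree.*

*Proof of uniqueness.* A cluster on level $L$ or $L-1$ has $\beta_\tau\le|\tau|\le b^2k$. By Lemma 4.2, any other cluster has at most $b^2$ pieces, all exposed. Hence $\beta\le b^2k$, and Theorem 3.2 applies. ∎

### 4.2. Asymptotic complexity

To obtain the operation count, we combine Lemma 3.3 with the telescoping factorization of [9].

*Proof of the operation count.* If $L\le2$, then $N\le b^3k$ and $A=YX^\dagger$. Otherwise, apply Lemma 2.2 on levels $L$ and $L-2$, taking $W$ to be the identity on each near field. These near fields have at most $sb^3k$ indices, so $m$ columns suffice. We obtain $\Pi_L$, $S_L$, $\Pi_{L-2}$, and $S_{L-2}$.

By Lemmas 4.2 and 3.3, we then obtain the projector $Q$ onto $\bigoplus_{\mu\in\mathcal T_L}\mathcal V_\mu$, together with $A(I-Q)$. Let $\hat U$ and $\hat V$ be block diagonal orthonormal bases for the ranges of $\Pi_L$ and $Q$. Then
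$$
A=D+\hat U\hat A\hat V^\top,\qquad D=S_L+\Pi_LA(I-Q),\qquad \hat A=\hat U^\top A\hat V .
$$
The matrix $D$ is known and is supported on pairs of neighboring leaves. The matrix $\hat A$ is nondegenerate on the tree with level $L$ removed, with generators $\hat U^\top U$ and $\hat V^\top V$ and the same coupling matrices. Its forward products are already available, since
$$
\hat A(\hat V^\top X)=\hat U^\top(Y-DX).
$$
The range of $\hat V$ depends only on $A$, so $\hat V^\top X$ is Gaussian up to a choice of coordinates within each block. We may therefore recurse without further queries.

For a leaf $\mu$, the system (3.2) involves only rows in the near field of its grandparent. Thus every computation above acts on $\mathcal O(k)\times\mathcal O(k)$ blocks and costs $\mathcal O(k^3)$ per leaf. There are at most $N/k$ leaves, and their number falls by a factor $b$ at each step. The total cost is $\mathcal O(Nk^2)$. ∎

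### 4.3. The count $9k$ is optimal

An HSS matrix has about $5kN$ parameters, which suggests that $5k$ products might suffice. They do not, because the outputs satisfy many algebraic constraints.

We first show that adaptivity cannot defeat a dimension count. We use standard facts about semialgebraic sets [2]: they split into finitely many manifolds on which a given polynomial map has constant rank, and the dimension of the image is the largest of these ranks. Algorithms may be adaptive and randomized, and are only assumed to be Borel measurable.

**Lemma 4.4.** *Let $\mathcal F\subset\mathbb R^{N\times N}$ be semialgebraic of dimension $e$. Suppose that $\dim\{AX:A\in\mathcal F\}<e$ for every $X\in\mathbb R^{N\times m}$. Then any algorithm making $m$ forward queries fails with probability one on almost every $A\in\mathcal F$, with respect to $e$-dimensional Hausdorff measure.*

*Proof.* By Fubini's theorem, it suffices to treat deterministic algorithms. We use induction on $m$. If $m=0$, then $e>0$ and the algorithm is correct on at most one matrix.

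Otherwise, let $x$ be the first query. Apart from a set of smaller dimension, $\mathcal F$ is a finite union of $e$-dimensional semialgebraic manifolds on which $A\mapsto Ax$ has constant rank. Fix one such manifold, and let $\mathcal F_y$ be a fiber in it, of dimension $e'$.

Suppose that $\dim(\mathcal F_yX')=e'$ for some $X'$ with $m-1$ columns. Then $A\mapsto AX'$ has an injective differential at some point of $\mathcal F_y$. At that point, $A\mapsto A[x\ X']$ has an injective differential on the whole manifold, which contradicts the hypothesis.

Hence the induction hypothesis applies to every fiber. The matrices recovered correctly form a null set in each fiber. By Fubini's theorem in local coordinates, they form a null set in $\mathcal F$. ∎

**Theorem 4.5.** *Consider the HSS tree with $L\ge2$ and leaves of size $2k$. If*
$$
m<9k-24k^2/N,
$$
*then any algorithm making $m$ forward queries fails with probability one on almost every nondegenerate matrix. In particular, for $N>24k^2$, generic HSS recovery takes exactly $9k$ forward products.*

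*Proof.* Let $\mathcal F$ be the semialgebraic set of nondegenerate matrices. The factors $U$ and $V$ have $2kN$ entries, the diagonal blocks have $2kN$ entries, and there are $N/k-2$ coupling matrices. Normalize each half of $U$ and of $V$ so that $k$ chosen rows form the identity. This removes $4k^2$ parameters. After this normalization, the two largest off-diagonal blocks determine $U$ and $V$, and then $A$ determines all the other parameters. Hence
$$
\dim\mathcal F=5kN-6k^2 .
$$

Fix any $X$ with $m$ columns, and let $Y=AX$. Consider a cluster $\tau\in\mathcal T_{L-1}$, with leaves labeled $1$ and $2$ and diagonal blocks $D_1$ and $D_2$. Its far field contributes a term $U_\tau\Phi$ with $\Phi\in\mathbb R^{k\times m}$. Put $\Theta=\Phi+H_{12}V_2^\top X_2+H_{21}V_1^\top X_1$. Then
$$
Y[\tau,:]=\begin{bmatrix}(D_1-U_1H_{21}V_1^\top)X_1\\ (D_2-U_2H_{12}V_2^\top)X_2\end{bmatrix}+U_\tau\Theta .
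$$
The first term ranges over a set of dimension at most $8k^2$. The second is a $4k\times m$ matrix of rank at most $k$, and such matrices form a set of dimension at most $3k^2+km$. There are $N/(4k)$ clusters $\tau$, so
$$
\dim(\mathcal FX)\le \frac{N(11k+m)}4 .
$$
This is less than $\dim\mathcal F$ when $m<9k-24k^2/N$. Lemma 4.4 gives the lower bound, and Theorem 4.3 gives the matching upper bound. ∎

## 5. Numerically rank-$k$ matrices

Now let $A$ be any matrix close to a nondegenerate matrix $B$, and assume $L\ge3$. In this section, $\Pi_\ell$ and $\mathcal C_\mu$ refer to $B$. Define
$$
\gamma=\min_{\substack{1\le\ell\le L-2,\ \mu\in\mathcal T_{\ell+2}\\ w\in\mathcal C_\mu,\ \|w\|=1}}\|(I-\Pi_\ell)w\|,\qquad \nu=\min_{\tau^f\neq\emptyset}\sigma_k\big(B[\tau,\tau^f]\big),
$$
where $\sigma_k$ is the $k$th singular value. Lemma 4.2 shows that $0<\gamma\le1$. The number $\gamma$ measures how well the clusters are exposed.

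**Theorem 5.1.** *There are absolute constants $c,C>0$ with the following property. Let $0<\delta<1$, and suppose that $\varepsilon=\|A-B\|_F\le c\,\gamma^2\nu\sqrt{\delta/L}$. Algorithm 2 below is given only the tree and $k$, and makes at most $3sb^3kL$ forward queries to $A$. With probability at least $1-\delta$, it returns a matrix $\tilde A$, stored in $\mathcal O(Nk)$ numbers, such that*
$$
\|A-\tilde A\|_F\le \frac{C}{\gamma}\sqrt{\frac L\delta}\;\|A-B\|_F .
$$

Following Amsel et al. [1], we draw a fresh sketch on each level, so that errors from different levels add orthogonally. Their algorithm and its $\mathcal H^2$ counterpart [13] use $\mathcal O(kL)$ products with each of $A$ and $A^\top$.

### 5.1. Truncated block nullification

The next estimate is of the kind used in [1]. We include a proof for completeness.

**Lemma 5.2.** *Let $M$ have $n$ columns, and let $M_f$ have at least $k$ rows and columns. Let $t$ be the Frobenius distance from $M_f$ to the matrices of rank at most $k$. Put $Z=MX_0+M_fX_f$, where $X_0$ and $X_f$ are independent Gaussian matrices with $m\ge2n+8k$ columns. With $K$ as in Lemma 2.2, let $\tilde\Pi$ project onto the $k$ leading left singular vectors of $ZK$. Then, for an absolute constant $C_0$,*
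$$
\mathbb E\Big[\|(I-\tilde\Pi)M_f\|_F^2+\|(I-\tilde\Pi)(M-ZX_0^\dagger)\|_F^2\Big]\le C_0t^2 .
$$

*Proof.* We use two facts about an $r\times q$ Gaussian matrix $\Gamma$ with $q\ge r+4$ [8, Section 10]:
$$
\mathbb E\|\Gamma^\dagger\|_F^2=\frac r{q-r-1},\qquad \mathbb P\Big(\|\Gamma^\dagger\|_2\ge \frac{e\sqrt q}{q-r+1}\,a\Big)\le a^{-(q-r)}\quad\text{for }a\ge1 .
$$

Put $q=m-n$ and $\Omega=X_fK$. Write $M_f=M_k+M_t$, where $M_k$ is the rank-$k$ truncated SVD, with right singular vectors $V_k$. By the optimality of $\tilde\Pi$, we have $\|(I-\tilde\Pi)M_f\Omega\|_F\le\|M_t\Omega\|_F$. Therefore
$$
\|(I-\tilde\Pi)M_k\|_F\le2\,\|M_t\Omega\|_F\,\|(V_k^\top\Omega)^\dagger\|_2 .
$$
The two random factors are independent, and their second moments are $qt^2$ and $\mathcal O(1/q)$. This bounds the first term of the lemma.

The matrix in the second term is $-(I-\tilde\Pi)M_fX_fX_0^\dagger$. Conditionally on $X_0$, the matrix $X_fX_0^\dagger$ is independent of $\Omega$. The expectation of the second term thus equals that of the first, multiplied by $\mathbb E\|X_0^\dagger\|_F^2=n/(q-1)\le1$. ∎

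### 5.2. The approximation algorithm

The algorithm maintains orthogonal projectors $P$ and $Q$, which are initially the identity. After round $j$, they are block diagonal with rank $k$ on each cluster of $\mathcal T_j$. We regard $PAQ$ as a matrix from $\operatorname{range}Q$ to $\operatorname{range}P$. One product with it costs one forward query.

In round $j$, *nullifying level $i$* means applying Lemma 5.2 to every block row of $PAQ$ on level $i\in\{j,j-2\}$, with $M$ its near part and $M_f$ its far part. We use the zero projector if the far field is empty. In the compressed coordinates, $n\le sb^3k$. The result is a projector $\tilde\Pi\le P$ and a matrix $S=(P-\tilde\Pi)SQ$, whose near blocks are $(I-\tilde\Pi)ZX_0^\dagger$ and whose far blocks are zero.

Whatever happened in earlier rounds, the far blocks of $PBQ$ have rank at most $k$, and $\|P(A-B)Q\|_F\le\varepsilon$. Summing Lemma 5.2 over the block rows therefore gives, conditionally on those rounds,
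$$
\mathbb E\,\|(P-\tilde\Pi)BQ-S\|_F^2\le C_1\varepsilon^2 \tag{5.1}
$$
for an absolute constant $C_1$.

> **Algorithm 2.** Set $P=Q=I$. For $j=L,L-1,\dots,3$:
>
> 1. Apply $PAQ$ to $3sb^3k$ fresh Gaussian vectors. Nullify level $j$ to obtain $(P',S')$, and nullify level $j-2$ to obtain $(\tilde\Pi,S)$.
> 2. For each $\mu\in\mathcal T_j$, working in the compressed coordinates, minimize
> $$\|S[:,\mu]-(P-\tilde\Pi)D_\mu-R_\mu\|_F$$
> over $D_\mu$ supported on $\bar\mu\times\mu$ and $R_\mu$ of rank at most $k$. Assemble the $D_\mu$ into a matrix $D$. On each $\mu$, let $Q'\le Q$ project onto a $k$-dimensional space containing the rows of $R_\mu$.
> 3. Set $G_j=S'+P'D(Q-Q')$, and replace $(P,Q)$ by $(P',Q')$.
>
> Read the final $PAQ$ with $b^3k$ queries, and return $\tilde A=PAQ+\sum_jG_j$.

Step 2 has a closed-form solution. One projects $S[:,\mu]$ onto the orthogonal complement of $(P-\tilde\Pi)\mathbb R^{\bar\mu}$, takes a truncated SVD to get $R_\mu$, and solves a least-squares problem for $D_\mu$. Each $G_j$ is block sparse in the compressed coordinates, which gives the storage bound.

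*Proof of Theorem 5.1.* In round $j$, define
$$
\alpha_j=\|(P-P')BQ-S'\|_F,\qquad \tilde\alpha_j=\|(P-\tilde\Pi)BQ-S\|_F .
$$
By (5.1) and Markov's inequality, with probability at least $1-\delta$,
$$
\sum_j(\alpha_j^2+\tilde\alpha_j^2)\le\rho^2,\qquad \rho^2=2C_1L\varepsilon^2/\delta .
$$
Assume that this event holds, and choose $c$ so that $\rho\le\gamma^2\nu/20$.

The error made in round $j$ is
$$
E_j=PBQ-P'BQ'-G_j=\big[(P-P')BQ-S'\big]+P'(B-D)(Q-Q'). \tag{5.2}
$$
It satisfies $PE_jQ=E_j$ and $P'E_jQ'=0$. Hence the $E_j$ are mutually orthogonal in the Frobenius inner product. We prove by downward induction on $j$ that
$$
\|E_j\|_F^2\le\alpha_j^2+16\,\tilde\alpha_j^2/\gamma^2. \tag{5.3}
$$

*The computed spaces are accurate.* At the start of round $j$, we have $B-PBQ=\sum_{i>j}(G_i+E_i)$. For any $\tau$ on a level at most $j+1$, these $G_i$ vanish on $\tau\times\tau^f$. By the induction hypothesis,
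$$
\|(B-PBQ)[\tau,\tau^f]\|_F\le4\rho/\gamma .
$$
For $\tau$ on level $j+1$, this bounds $\|(I-P)B[\tau,\tau^f]\|_F$. For $\tau$ on level $j-2$, we also have $S[\tau,\tau^f]=0$, and so $\|(I-\tilde\Pi)B[\tau,\tau^f]\|_F\le4\rho/\gamma+\tilde\alpha_j$. Both bounds are at most $\gamma\nu/4$. By the definition of $\nu$, and because $\tilde\Pi$ and $\Pi_{j-2}$ have equal rank on each block,
$$
\|(I-P)\Pi_{j+1}\|_2\le\gamma/4,\qquad \|\tilde\Pi-\Pi_{j-2}\|_2\le\gamma/4. \tag{5.4}
$$
When $j=L$, we have $P=I$ and the first bound is not needed.

*The clusters remain exposed.* Let $\mu\in\mathcal T_j$ and $v\in P\,\mathcal C_\mu$. Write $v=\eta+Pg$, where $\eta\in\mathbb R^{\bar\mu}\cap\operatorname{range}P$ and $g\in\operatorname{col}B[\mu^f,\mu]$. Put $w=\eta+g\in\mathcal C_\mu$. Then $v=Pw$ and $\|g\|\le\|w\|$. If $j<L$, nesting gives $g\in\operatorname{range}\Pi_{j+1}$. In all cases, $\|w-v\|\le(\gamma/4)\|w\|$. By (5.4) and the definition of $\gamma$,
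$$
\|(I-\tilde\Pi)v\|\ge\|(I-\Pi_{j-2})w\|-\tfrac\gamma2\|w\|\ge\tfrac\gamma2\|v\|. \tag{5.5}
$$

*The fit is accurate.* In step 2, one feasible choice takes $D_\mu$ to be the near part of $(PBQ)[:,\mu]$, and $R_\mu$ to be $P-\tilde\Pi$ times its far part. Its residual is $e_\mu=\|(S-(P-\tilde\Pi)BQ)[:,\mu]\|_F$. By the triangle inequality, the minimizer satisfies
$$
\big\|(P-\tilde\Pi)\big((PBQ)[:,\mu]-D_\mu\big)-R_\mu\big\|_F\le2e_\mu .
$$
Multiplication on the right by $Q-Q'$ removes $R_\mu$. The columns of $(PBQ)[:,\mu]-D_\mu$ lie in $P\,\mathcal C_\mu$, so (5.5) applies. Since $\sum_\mu e_\mu^2=\tilde\alpha_j^2$, we obtain
$$
\|P(B-D)(Q-Q')\|_F\le4\tilde\alpha_j/\gamma .
$$
The two terms on the right of (5.2) are orthogonal, so (5.3) follows.

At termination, $B-\tilde A=\sum_jE_j+P(B-A)Q$. Therefore $\|A-\tilde A\|_F\le4\rho/\gamma+2\varepsilon$, which proves the theorem. ∎

## 6. Conclusion

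For hierarchical matrices, the question raised in [7] has the following answer. HODLR matrices always need the transpose for efficient recovery. A matrix with nested bases of bounded rank needs it exactly when its hidden width is large. Generic HSS and $\mathcal H^2$ matrices have hidden width $\mathcal O(k)$, so they can be recovered in linear time from a number of forward products that does not depend on $N$.

Several questions remain. The bounds in Theorem 3.2 differ by a factor $\mathcal O(k)$, and Algorithm 1 needs the ranks $c_\mu$ in advance. We have proved stability only for the variant that draws a new sketch on each level. Finally, we have not estimated $\gamma$ for discretized integral operators, where it may be small. Such estimates, together with numerical experiments, are needed to judge how these algorithms perform in applications.

## References

1. N. Amsel, T. Chen, F. Duman Keles, D. Halikias, C. Musco, C. Musco, and D. Persson, *Quasi-optimal hierarchically semi-separable matrix approximation*, arXiv:2505.16937, 2025.
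2. J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998.
3. N. Boullé, D. Halikias, S. E. Otto, and A. Townsend, *Operator learning without the adjoint*, J. Mach. Learn. Res., 25 (2024).
4. E. Gallmeier and S. E. Otto, *Efficient approximation of structured linear operators using randomized one-sided queries*, arXiv:2610.07513, 2026.
5. W. Hackbusch, B. Khoromskij, and S. Sauter, *On $\mathcal H^2$-matrices*, in Lectures on Applied Mathematics, Springer, 2000.
6. D. Halikias, M. E. Hochstenbach, and A. Townsend, *Transpose-free linear algebra*, arXiv:2606.01335, 2026.
7. D. Halikias and A. Townsend, *Structured matrix recovery from matrix-vector products*, arXiv:2212.09841, 2022.
8. N. Halko, P.-G. Martinsson, and J. A. Tropp, *Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions*, SIAM Rev., 53 (2011), pp. 217–288.
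9. J. Levitt and P.-G. Martinsson, *Linear-complexity black-box randomized compression of rank-structured matrices*, SIAM J. Sci. Comput., 46 (2024).
10. L. Lin, J. Lu, and L. Ying, *Fast construction of hierarchical matrix representation from matrix-vector multiplication*, J. Comput. Phys., 230 (2011), pp. 4071–4087.
11. P.-G. Martinsson, *Compressing rank-structured matrices via randomized sampling*, SIAM J. Sci. Comput., 38 (2016).
12. M. Verhaegen and X. Yu, *A class of subspace model identification algorithms to identify periodically and arbitrarily time-varying systems*, Automatica, 31 (1995), pp. 201–216.
13. A. Yesypenko, *Quasi-optimal randomized recovery of $\mathcal H^2$ matrices*, arXiv:2610.04574, 2026.
14. A. Yesypenko and P.-G. Martinsson, *Randomized strong recursive skeletonization*, arXiv:2311.01451, 2023.
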